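# Optimal Lagrange multipliers from a few small linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polytope of an easy Lagrangean subproblem need not have a small linear programming description. It is shown here that, for trees and matchings, this obstacle disappears when a few linear programs may be solved in sequence. Let the subproblem consist of spanning trees, arborescences and binary variables, with $m$ variables in all. Let the relaxed constraints be arbitrary, with $N$ non-zero coefficients. If the data are integers bounded by $C$ and the multipliers are confined to $[0,R]$, then $\varepsilon$-optimal multipliers are obtained from $O(\log(RCN/\varepsilon))$ linear programs of size $O(N+m\log m)$, each constructed in polynomial time. If matching subproblems are also present, the same number of programs of polynomial size suffices.

For tree subproblems, a randomized variant takes $(N+m)^{2.38}$ arithmetic operations, up to logarithmic factors. Cutting-plane methods have cubic bounds when the multipliers are numerous. The main tool is a structure theory for the near-minimum rooted cuts of a digraph. These may be exponential in number, yet they behave like subtrees of a tree. In particular, cuts below $4/3$ times the minimum have the Helly property.

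**Keywords:** Lagrangean relaxation, extended formulations, spanning trees, matchings, near-minimum cuts.

## 1. Introduction

The bound given by a Lagrangean relaxation is the value of a linear program, in which the relaxed constraints are imposed on the convex hull of the subproblem's solutions [1]. That hull usually has exponentially many facets. The multipliers are therefore found by repeated calls to the subproblem, as in the 1-tree method of Held and Karp [2].

Chandru and Trick [3] showed that the ellipsoid method carries out this search in polynomial time whenever the subproblem is polynomially solvable. With $k$ multipliers, modern cutting-plane methods [4, 5] need about $k$ calls and $k^3$ further operations per bit of accuracy. Chandru and Trick closed by recommending that Lagrangean duals with easy subproblems be reformulated as small linear programs. The polynomially solvable subproblems in their paper are spanning trees and 2-matchings.

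Later work has been discouraging for both. The classical formulations for trees with $n$ nodes and $m$ edges [6, 7] have size of order $nm$, and a recent preprint [8] gives a near-cubic lower bound for the complete graph. Rothvoss [9] proved that the matching polytope has no formulation of polynomial size.

These lower bounds concern one formulation that describes the whole polytope. In this paper we let the formulation depend on a current point. For trees we find a formulation of size $O(m\log n)$ whose solution removes a constant fraction of the remaining error, whatever constraints have been relaxed. Each bit of accuracy therefore costs a constant number of linear programs of nearly linear size. This covers degree bounds, budgets, conflict constraints and decompositions into several trees. For matchings, each bit costs a constant number of programs of polynomial size.

We also show that a dual with a tree subproblem can be solved with any exponent above two that is attainable for explicit linear programs, such as the exponent $2.38$ of Cohen, Lee and Song [10]. When $N=O(m)$, this improves on the cutting-plane bound once $k\ge m^{0.8}$. For substantially fewer multipliers the cutting-plane bound remains the better one.

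Our outer iteration resembles the in-out separation scheme of Ben-Ameur and Neto [11]. The difficulty is to enforce *all* nearly tight constraints at once with few variables. In an undirected graph the near-minimum cuts are few and well understood [12, 13]. Trees lead to directed cuts, which can be exponential in number. Gabow [14] represents the directed cuts that are exactly minimum. Cen *et al.* [15] locate one minimum cut by sampling an arborescence and splitting it at centroids, and we use this idea too. A small sample does not, however, control exponentially many cuts. We replace it by a Helly theorem and an approximate packing–covering theorem, which appear to be new. For matchings we build on a formulation of Ventura and Eisenbrand [16].

Section 2 collects the background. Section 3 develops the structure of near-minimum cuts, and Section 4 applies it to the multiplier search. The running time bound is proved in Section 5. Matchings are treated in Section 6.

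## 2. Preliminaries

### 2.1. *The Lagrangean dual*

Consider the problem
$$\min\{cx: Ax\ge b,\ x\in X\},\qquad \emptyset\ne X\subseteq\{0,1\}^m. \tag{P}$$
The matrix $A$ has $N$ non-zero entries and no zero row. The entries of $A,b,c$ are integers of absolute value at most $C$. An equation is written as two inequalities. We are given an integer $R\ge1$, which plays the role of the initial radius in [3]. Put
$$L(u,x)=cx+u(b-Ax),\qquad \mathcal L(u)=\min_{x\in X}L(u,x),\qquad d=\max_{0\le u\le R}\mathcal L(u).$$
If the box contains an optimal multiplier vector of the unrestricted dual, then $d$ is the usual Lagrangean bound. In any case the minimax theorem gives
$$d=\min_{x\in\operatorname{conv}X}F(x),\qquad F(x)=cx+R\sum_i\max\{0,(b-Ax)_i\}. \tag{1}$$
For $0<\varepsilon\le1$, a vector $u$ in the box is *$\varepsilon$-optimal* if $\mathcal L(u)\ge d-\varepsilon$. The *size* of a linear program is its total number of variables, constraints and non-zero coefficients.

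**Definition 2.1.** $X$ is a *tree subproblem* if it is a Cartesian product in which each factor is the set of spanning trees of a graph, the set of spanning arborescences of a rooted digraph, or $\{0,1\}$.

Every tree subproblem reduces to the arborescences of one digraph. For spanning trees, choose a root, replace each edge by two opposite arcs, and substitute the sum of their variables for the edge variable. For a binary variable, use one of two parallel arcs from a root to a new node. Then identify all the roots. This at most doubles $m$ and $N$, and it leaves $\mathcal L$ unchanged. The 1-tree relaxation has this form once the edges at node 1 are treated as binary variables and their degree equation is relaxed.

### 2.2. *Rooted cuts*

Let $D$ be a digraph with root $r$, a set $V$ of $n$ other nodes, and $m$ arcs. A *node set* is a non-empty subset of $V$. Write $\delta^-(S)$ for the set of arcs entering $S$, and let
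$$\mathcal K=\{x\ge0: x(\delta^-(S))\ge1\text{ for every node set }S\}.$$

**Theorem 2.2** [17, 18]. *A vector lies in $\mathcal K$ if and only if it dominates a convex combination of spanning arborescences. For a rational vector, such a combination can be found in polynomial time.*

Consequently the arborescence polytope is $\{x\in\mathcal K:\sum_a x_a=n\}$.

Fix $x\in\mathcal K$. The *slack* of a node set is $\sigma(S)=x(\delta^-(S))-1\ge0$. Submodularity of the cut function gives
$$\sigma(S\cup S')\le\sigma(S)+\sigma(S')\quad\text{whenever } S\cap S'\ne\emptyset. \tag{2}$$
Let $T$ be a random arborescence drawn from the combination in Theorem 2.2. Connectedness will always ignore directions. The number of components of the induced subgraph $T[S]$ equals the number of arcs of $T$ entering $S$. Hence
$$\Pr\bigl(T[S]\text{ is disconnected}\bigr)\le\sigma(S). \tag{3}$$

The *weight* $w(v)$ of a node is the number of arcs incident with it, so $w(V)\le2m$. For $s\in Y\subseteq V$ define the *ball*
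$$B_Y(s,t)=\bigcup\{S: s\in S\subseteq Y,\ \sigma(S)\le t\}.$$
The least slack of a set $S$ with $\{s,v\}\subseteq S\subseteq Y$ is found by one minimum cut computation. Its digraph is obtained by merging all nodes outside $Y$ into the root, and has at most $w(Y)$ arcs. In particular, balls can be computed in polynomial time.

## 3. Near-minimum cuts behave like subtrees

Throughout this section $x\in\mathcal K$ is fixed and rational. Even the sets of slack zero may be exponential in number. For example, if $r$ has one child $s$ and all other nodes are children of $s$, then every node set containing $s$ has slack zero.

**Theorem 3.1.** *If node sets of slack less than $1/3$ meet pairwise, then they have a node in common.*

*Proof:* Otherwise, take a minimal subfamily $S_1,\dots,S_k$ with empty intersection. Then $k\ge3$. For $v\in V\cup\{r\}$ let $M(v)=\{i:v\notin S_i\}$, which is never empty. Define
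$$P_i=\{v:M(v)=\{i\}\}\quad(1\le i\le k),\qquad I_j=\{v:|M(v)|\le j\}\quad(2\le j\le k-1).$$
Each $P_i$ is non-empty by minimality, and each $I_j$ contains $P_1$. None of these sets contains $r$. We thus have a list of $2k-2$ node sets.

An arc from $p$ to $q$ enters exactly $|M(p)\setminus M(q)|$ of the sets $S_i$. We claim that it enters at most that many sets of the list.

- If $|M(q)|\ge2$, it enters no $P_i$ and at most $\max\{0,|M(p)|-|M(q)|\}$ of the $I_j$.
- If $M(q)=M(p)=\{i\}$, it enters no set of the list.
- If $M(q)=\{i\}\ne M(p)$, it enters $P_i$ and $\max\{0,|M(p)|-2\}$ of the $I_j$. The total is $\max\{1,|M(p)|-1\}\le|M(p)\setminus\{i\}|$.

This proves the claim. Summing over the arcs with weights $x$ gives
$$\sum_{i=1}^k x(\delta^-(S_i))\ge2k-2\ge 4k/3.$$
Some $S_i$ therefore has slack at least $1/3$, a contradiction. $\square$

The constant is best possible. Take $|V|=3$ and give value $1/3$ to every arc from one node to a different node of $V$. The three two-element sets have slack $1/3$ and no common node.

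Call a node set *light* if its slack is at most $1/32$. A set of nodes *pierces* a family if it meets every member.

**Lemma 3.2.** *Let $\mu$ be a rational probability measure on $V$. The family*
$$\mathcal G(\mu)=\{S:\mu(S)-4\sigma(S)>1/3\}$$
*is pierced by at most three nodes, which can be found in polynomial time.*

*Proof:* The members have measure above $1/3$ and slack below $1/6$. The node sets of measure above $1/2$ and slack below $1/3$ meet pairwise, so by Theorem 3.1 some node $z$ lies in all of them.

Consider the members of $\mathcal G(\mu)$ that avoid $z$. If two of them, $S$ and $S'$, meet, their union has slack below $1/3$ by (2). It avoids $z$, so it has measure at most $1/2$. Hence $\mu(S\setminus S')<1/6$. If $S$ also meets a third such member $S''$, then
$$\mu(S\cap S'\cap S'')>1/3-1/6-1/6=0.$$
Meeting is therefore an equivalence relation on these members. There are at most two classes, since three members cannot be pairwise disjoint. By Theorem 3.1 each class has a common node.

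To find the nodes, try all sets of at most three nodes. A candidate is tested by minimizing $4x(\delta^-(S))+\mu(V\setminus S)$ over the node sets that avoid it. For each prescribed node of $S$, this is a minimum cut problem. $\square$

**Theorem 3.3.** *Let $\mathcal F$ be any family of light sets. For some $k$, there are $k$ pairwise disjoint members of $\mathcal F$ and at most $4k$ nodes that pierce $\mathcal F$. They can be found in polynomial time, given an oracle that returns a member avoiding a prescribed set of nodes whenever one exists.*

*Proof:* We may assume that $\mathcal F$ is non-empty. Maintain disjoint members $S_1,\dots,S_k$, starting with $k=1$. Let $\mathcal F_i$ consist of the members that avoid every $S_j$ with $j\ne i$.

For each $z\in V$, ask for a member of $\mathcal F_i$ avoiding $z$. If there is always one, the answers have no common node. Two of them are then disjoint by Theorem 3.1, and we replace $S_i$ by these two. After fewer than $n$ replacements, every $\mathcal F_i$ has a common node $z_i$. The nodes $z_i$ pierce all members that meet at most one of $S_1,\dots,S_k$.

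Let $\mu_i$ be the distribution of the head of an arc chosen from $\delta^-(S_i)$ with probability proportional to $x$. Suppose that $S\in\mathcal F$ meets both $S_i$ and $S_j$, where $i\ne j$. An arc entering $S\cap S_i$ enters $S_i$ or enters $S$. Thus
$$1\le x(\delta^-(S\cap S_i))\le\tfrac{33}{32}\,\mu_i(S)+x\bigl(\{a\in\delta^-(S):\text{the head of }a\text{ is in }S_i\}\bigr).$$
Add the same inequality for $j$. Since $S_i$ and $S_j$ are disjoint,
$$2\le\tfrac{33}{32}\bigl(\mu_i(S)+\mu_j(S)\bigr)+\tfrac{33}{32}.$$
One of the two measures is therefore at least $31/66$. As $31/66-4/32>1/3$, the set $S$ belongs to $\mathcal G(\mu_i)$ or $\mathcal G(\mu_j)$. Lemma 3.2 pierces all the families $\mathcal G(\mu_i)$ with $3k$ further nodes. $\square$

A tree of weight $W$ can be cut into pieces of weight at most $h$ by deleting $O(W/h)$ nodes. We now transfer this property to the light sets.

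**Lemma 3.4.** *Given a rational $h>0$, one can find in polynomial time a set $Z\subseteq V$ with $|Z|\le18\,w(V)/h$ such that every ball $B_{V\setminus Z}(s,1/32)$ has weight at most $h$.*

*Proof:* Scan each arborescence $T$ of the combination from the leaves upwards. Whenever the remaining subtree at a node of $V$ weighs more than $h/2$, put that node in a set $\Gamma_T$ and discard the subtree. Then $|\Gamma_T|\le2w(V)/h$, and each component of $T[V\setminus\Gamma_T]$ weighs at most $h/2$.

Call two nodes, possibly equal, a *far pair* if they lie in a common component of $T[V\setminus\Gamma_T]$ with probability less than $1/2$. Let $\mathcal F$ be the family of light sets containing a far pair. The oracle of Theorem 3.3 needs one minimum cut for each far pair. Let $k$ and the piercing set $Z$ be as given by that theorem.

If $T[S]$ is connected and $S$ avoids $\Gamma_T$, then $S$ lies in one component. By (3), each member of $\mathcal F$ therefore meets $\Gamma_T$ with probability at least $1/2-1/32$. The $k$ disjoint members give $15k/32\le2w(V)/h$. Hence $|Z|\le4k\le18w(V)/h$.

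No node of $B=B_{V\setminus Z}(s,1/32)$ forms a far pair with $s$, because $Z$ pierces $\mathcal F$. The expected weight of the component of $s$, taken as zero when $s\in\Gamma_T$, is thus at least $w(B)/2$. It is also at most $h/2$. $\square$

A *block* is a pair $(s,U)$ with $s\in U\subseteq V$. It *covers* $S$ if $s\in S\subseteq U$. A *$\rho$-cover* is a list of blocks that covers every node set of slack at most $\rho$. Its weight is the sum of the numbers $w(U)$.

**Theorem 3.5.** *A $(1/32)$-cover of weight at most $(36\lceil\log_2n\rceil+1)\,w(V)$ can be found in polynomial time.*

*Proof:* Let $J=\lceil\log_2n\rceil$ and $h_j=2^{-j}w(V)$. For $1\le j\le J$ let $Z_j$ be given by Lemma 3.4 with $h=h_j$. Put $Z_0=\emptyset$ and $Z_{J+1}=V$. For $1\le j\le J+1$ and $s\in Z_j\setminus Z_{j-1}$, take the block
$$\bigl(s,\ B_{V\setminus Z_{j-1}}(s,1/32)\bigr),$$
provided that the ball is non-empty.

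A light set is covered at the first index $j$ for which it meets $Z_j$. Each block of index $j$ weighs at most $h_{j-1}$. The blocks of an index $j\le J$ therefore weigh at most $36w(V)$ in all. Those of index $J+1$ weigh at most $nh_J\le w(V)$. $\square$

## 4. Small linear programs solve the Lagrangean dual

**Definition 4.1.** Let $x$ be a point of a polytope $P$, and let $0<\theta\le1$. A *local formulation of $P$ at $x$ with step $\theta$* is a linear system, possibly with extra variables, whose projection $Q$ satisfies
$$P\subseteq Q\qquad\text{and}\qquad(1-\theta)x+\theta Q\subseteq P.$$

By convexity, the step may always be decreased.

**Lemma 4.2.** *Let $x$ lie in the arborescence polytope. A $\rho$-cover of weight $W$ gives a local formulation at $x$ with step $\rho/(1+\rho)$, size $O(m+W)$ and coefficients in $\{0,\pm1\}$.*

*Proof:* Impose $y\ge0$ and $\sum_a y_a=n$. For each block $(s,U)$ introduce a separate flow $f$ on the arcs with head in $U$, and require
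$$0\le f_a\le y_a,\qquad \text{inflow}(v)-\text{outflow}(v)=\begin{cases}1,&v=s,\\0,&v\in U\setminus\{s\}.\end{cases} \tag{4}$$
Every arborescence satisfies this system. Indeed, take its path from $r$ to $s$, and send one unit along the part that follows the last node outside $U$.

Now let $y$ satisfy the system, and let $\theta=\rho/(1+\rho)$. If $S$ is covered by $(s,U)$, summing the equations (4) over $S$ gives $y(\delta^-(S))\ge f(\delta^-(S))\ge1$. If $S$ is not covered, then $(1-\theta)x(\delta^-(S))\ge(1-\theta)(1+\rho)=1$. Hence $(1-\theta)x+\theta y\in\mathcal K$, and the coordinates of this point sum to $n$. $\square$

The search for multipliers is as follows.

**Procedure: Multipliers**

0. *Initialize.* Let $x$ minimize $cx$ over $X$, and set $u^*:=0$.
1. *Iterative step.* Repeat the following $t$ times.
   - Construct a local formulation $Q$ of $\operatorname{conv}X$ at $x$ with step $\theta$.
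   - Solve $\min\{cy+R\sum_i p_i: Ay+p\ge b,\ p\ge0,\ y\in Q\}$. Let $y$ be optimal, and let $u$ be the optimal dual vector of the constraints $Ay+p\ge b$.
   - If $\mathcal L(u)>\mathcal L(u^*)$, set $u^*:=u$.
   - Set $x:=(1-\theta)x+\theta y$.
2. *Return* $u^*$ and $x$.

**Lemma 4.3.** *After $t$ iterations, $x\in\operatorname{conv}X$ and*
$$d-\mathcal L(u^*)\le F(x)-\mathcal L(u^*)\le2RCN(1-\theta)^t.$$

*Proof:* Membership follows from Definition 4.1, and the first inequality from (1). Initially $F(x)-\mathcal L(0)=R\sum_i\max\{0,(b-Ax)_i\}\le2RCN$.

In each iteration, linear programming duality gives $0\le u\le R$ and
$$F(y)=\min_{y'\in Q}L(u,y')\le\mathcal L(u),$$
where the inequality holds because $X\subseteq Q$. Thus $F(y)\le\mathcal L(u^*)$ after the update of $u^*$. By convexity,
$$F((1-\theta)x+\theta y)-\mathcal L(u^*)\le(1-\theta)\bigl(F(x)-\mathcal L(u^*)\bigr).$$
Since $\mathcal L(u^*)$ never decreases, the bound follows. $\square$

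We can now state the main result.

**Theorem 4.4.** *For a tree subproblem and arbitrary relaxed constraints, $\varepsilon$-optimal multipliers are obtained by solving $O(\log(2RCN/\varepsilon))$ linear programs of size $O(N+m\log m)$. All other work takes polynomial time. The method also returns a point $x\in\operatorname{conv}X$ with $F(x)\le d+\varepsilon$.*

*Proof:* Reduce to arborescences as in Section 2.1. Theorem 3.5 and Lemma 4.2 give local formulations with step $1/33$. Apply Lemma 4.3 with $t=\lceil33\ln(2RCN/\varepsilon)\rceil$.

The programs contain only the data $A,b,c,R,n$ and coefficients $0,\pm1$. If basic solutions are used, every $y$ and $u$ has polynomial encoding length, and hence so does every $x$. $\square$

## 5. A faster reduction

The construction in Theorem 3.5 may take longer than the linear program it produces. We now give a faster one, at the price of a factor $O(\log^2m)$ in the step.

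Fix $x\in\mathcal K$ and a node set $Y$. Draw two nodes of $Y$ independently, with probabilities proportional to $w$. For $z\in Y$, let $\phi(z)$ be the probability that some subset of $Y\setminus\{z\}$ of slack at most $1/16$ contains both.

**Lemma 5.1.** *Some $z\in Y$ has $\phi(z)\le3/4$.*

*Proof:* In each arborescence $T$ choose a centroid $g_T$, that is, a node such that each component of $T-g_T$ contains at most half of the weight of $Y$. Put $\nu(S)=\Pr(g_T\in S)$. The sets $S\subseteq Y$ with $\nu(S)>1/2$ and $\sigma(S)<1/3$ meet pairwise. By Theorem 3.1, some $z\in Y$ lies in all of them.

It suffices to show that each ball $B=B_{Y\setminus\{z\}}(s,1/16)$ has weight at most $\frac34w(Y)$. Suppose that one does not. For each $v\in B$ fix a set $S_v\subseteq Y\setminus\{z\}$ of slack at most $1/16$ containing $s$ and $v$. Draw three nodes of $B$ by weight, independently of each other and of $T$. The union $S$ of their sets has slack at most $3/16$ by (2).

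If $T[S]$ is connected and $g_T\notin S$, then all three nodes lie in the component of $T-g_T$ that contains $s$. That component carries at most $2/3$ of the weight of $B$. By (3),
$$\Pr(g_T\notin S)\le\tfrac3{16}+\left(\tfrac23\right)^3<\tfrac12.$$
Some outcome $S$ therefore has $\nu(S)>1/2$. It avoids $z$, which is a contradiction. $\square$

The next proof uses the region-growing argument of Awerbuch and Peleg [19]. It also uses the fact that a maximum flow with $m$ arcs and integer capacities at most $U$ can be found in time $m^{1+o(1)}\log(2U)$ [20].

**Lemma 5.2.** *Let $\ell=\lceil10\ln(2m)\rceil$ and $\rho=1/(32\ell^2)$. For $x\in\mathcal K$ with entries at most $2$, a $(\rho/2)$-cover of weight $O(m\ell)$ can be found in expected time $m^{2+o(1)}$.*

*Proof:* Round the entries of $x$ up to multiples of $\rho/(2m)$. It suffices to find a $\rho$-cover for the rounded vector. After scaling, all capacities are integers polynomially bounded in $m$.

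We process *regions* recursively, starting with $V$. In a region $Y$, estimate every $\phi(z)$ to within $0.03$ from $O(\ell)$ random pairs. Choose the node $z$ with the least estimate and output the block $(z,Y)$. With probability at least $1/2$ all estimates are accurate, and then $\phi(z)\le0.81$ by Lemma 5.1. By (2), any two nodes of a ball of radius $1/32$ lie in a common set of slack at most $1/16$ inside that ball. So every such ball in $Y\setminus\{z\}$ then weighs at most $0.9\,w(Y)$.

Set $Y'=Y\setminus\{z\}$. While $Y'$ is non-empty, choose $s\in Y'$ and put $B_i=\{s\}\cup B_{Y'}(s,i\rho)$. Find the least $i\ge0$ with
$$w(B_{i+1})\le(1+1/\ell)\,w(B_i).$$
Make $B_{i+1}$ a child region of $Y$, and delete $B_i$ from $Y'$.

Since $(1+1/\ell)^i\le2m$, we have $i+1\le\ell^2$, so the radius never exceeds $1/32$. If the estimates were accurate, each child is therefore a single node or weighs at most $0.9\,w(Y)$. If some child is neither, discard the work on $Y$ and repeat it with new samples.

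*Covering.* Let $S\subseteq Y$ have slack at most $\rho$. If $z\in S$, then $(z,Y)$ covers it. Otherwise consider the first deleted set $B_i$ that meets $S$. At that time $S\subseteq Y'$, so (2) gives $S\subseteq B_{i+1}$. By induction on the number of nodes in the region, $S$ is covered.

*Weight.* Single nodes have no children, and $0.9^\ell\cdot2m<1$. Hence the recursion has depth at most $\ell$. The deleted sets in a region are disjoint, so its children weigh at most $(1+1/\ell)w(Y)$ in all. Each level of the recursion thus weighs at most $(1+1/\ell)^\ell\cdot2m<6m$.

*Time.* A set of slack below $1$ is connected in $D$, since each of its components receives a total value of at least $1$. The balls are therefore connected and can be explored outwards from $s$. This needs one minimum cut for each node of $B_{i+1}$ and one for each of its neighbours. Including the sampling, a region needs an expected $O(\ell\,w(Y))$ minimum cuts, each in a digraph with at most $w(Y)$ arcs. Finally, $\sum_Yw(Y)^2=O(m^2\ell)$. $\square$

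Call $\kappa>2$ an *admissible exponent* if the following holds. Given a feasible linear program of size $q$ whose data and feasible points are bounded by $U$, one can find a point within $\eta$ of optimality, and violating each constraint by at most $\eta$, in an expected $q^\kappa\log^{O(1)}(qU/\eta)$ arithmetic operations. By the main theorem of [10], $\kappa=2.38$ is admissible.

**Theorem 5.3.** *Let $\kappa$ be admissible. For a tree subproblem and arbitrary relaxed constraints, $\varepsilon$-optimal multipliers can be found in an expected*
$$(N+m)^\kappa\log^{O(1)}(2RCNm/\varepsilon)$$
*arithmetic operations.*

*Proof:* Reduce to arborescences. Run the procedure with the covers of Lemma 5.2 and with $\theta=\rho/3$, so that $(1-\theta)(1+\rho/2)\ge1$. We must account for the inexact solution of the linear programs. The function $F$ has Lipschitz constant $\Lambda=C(1+RN)$ in the $1$-norm. Put
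$$\eta=\varepsilon/(16n\Lambda),\qquad H=(m\Lambda+1)/\eta.$$

Add slack variables to write the system of Lemma 4.2 as $G\xi=\beta$, where $\xi$ includes $y$. Restrict $\xi$ to the unit cube. Every arborescence still extends to a solution. Consider the game with payoff
$$L(u,y)+\pi(\beta-G\xi),$$
in which the minimizer chooses $\xi$ in the cube, and the maximizer chooses $0\le u\le R$ and $\|\pi\|_\infty\le H$.

Each player's problem is a linear program of size $O(N+m\ell)$ whose variables have explicit bounds, polynomial in $R,C,N,m,1/\varepsilon$. Solve both approximately and clip the strategies to their boxes. The payoff has a polynomially bounded Lipschitz constant, so inverse polynomial accuracy yields $(\eta/2)$-optimal strategies.

The payoff that $(u,\pi)$ guarantees is at most $\mathcal L(u)$, since the minimizer may play any arborescence. Therefore
$$F(y)+H\|\beta-G\xi\|_1\le\mathcal L(u)+\eta.$$
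We also have $\mathcal L(u)\le d\le F(y)+m\Lambda$ by (1). It follows that $\|\beta-G\xi\|_1\le\eta$.

The summation in Lemma 4.2 now gives $y(\delta^-(S))\ge1-\eta$ for every covered set. Update $x$ with $\hat y=y/(1-\eta)$ in place of $y$. Then $x$ stays in $\mathcal K$ and its entries stay at most $2$. Moreover,
$$\sum_a\hat y_a\le n+4n\eta,\qquad\|\hat y-y\|_1\le3n\eta,\qquad F(\hat y)\le\mathcal L(u)+4n\Lambda\eta.$$
The argument of Lemma 4.3 shows that after $t$ iterations
$$F(x)-\mathcal L(u^*)\le2RCN(1-\theta)^t+4n\Lambda\eta.$$

By Theorem 2.2, $x$ dominates a point $\bar x$ of the arborescence polytope. Comparing coordinate sums gives $\|x-\bar x\|_1\le4n\eta$. Thus $d\le F(\bar x)\le F(x)+4n\Lambda\eta$, and
$$d-\mathcal L(u^*)\le2RCN(1-\theta)^t+\varepsilon/2.$$
So $t=O(\ell^2\log(4RCN/\varepsilon))$ iterations suffice. Each needs one cover, two linear programs and one minimum-cost arborescence. Since $\kappa>2$, the linear programs dominate the cost. $\square$

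When $X=\{0,1\}^m$, problem (1) is a general linear program with bounded variables, written in penalty form. So for exponents above two, tree subproblems make the multiplier search no harder than explicit linear programming.

## 6. Optimizing over matchings

Let a graph have $n$ nodes and $m$ edges. By Edmonds' theorem [21], its perfect matching polytope is defined by non-negativity, the degree equations, and the inequalities $x(\delta(S))\ge1$ for all sets $S$ of odd cardinality.

Ventura and Eisenbrand [16] showed that the inequalities tight at one perfect matching have a compact formulation. Combining polynomially many such formulations gives a constant step.

**Lemma 6.1.** *At each rational point $x$ of the perfect matching polytope, a local formulation with step $2/3$, size $O(nm^2)$ and coefficients in $\{0,\pm1\}$ can be found in polynomial time.*

*Proof:* Write $x$ as a convex combination of at most $m+1$ perfect matchings, which takes polynomial time [18]. Impose non-negativity and the degree equations on $y$. For each matching $M$ of the combination and each edge $e\in M$, require a unit flow between the ends of $e$. In this flow the edges of $M\setminus\{e\}$ have unlimited capacity, and the other edges have capacity $y$.

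By the max-flow min-cut theorem, the flow exists exactly when $y(\delta(S))\ge1$ for all $S$ with $\delta(S)\cap M=\{e\}$. All such sets are odd. Hence every point of the polytope satisfies the system.

Let $y$ satisfy the system, and let $S$ be odd. Each perfect matching has an odd number of edges in $\delta(S)$. If some matching of the combination has exactly one, then $y(\delta(S))\ge1$. Otherwise $x(\delta(S))\ge3$. In both cases $(x+2y)/3$ satisfies the inequality for $S$. $\square$

**Theorem 6.2.** *Let $X$ be a product of tree subproblems, sets of perfect matchings and sets of 2-factors. For arbitrary relaxed constraints, $\varepsilon$-optimal multipliers are obtained by solving $O(\log(2RCN/\varepsilon))$ linear programs of size $O(N)+m^{O(1)}$. All other work takes polynomial time.*

*Proof:* By Tutte's construction [22], the 2-factors of a graph are a coordinate projection of the perfect matchings of a graph of polynomial size. Make this replacement, giving the new variables zero cost and zero columns in $A$.

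A product of local formulations with a common step is a local formulation of the product. Theorem 3.5 and Lemmas 4.2 and 6.1 therefore give step $1/33$. The proof of Theorem 4.4 now applies. $\square$

In particular, the theorem covers the decomposition of the travelling salesman problem into 1-trees and 2-matchings proposed in Section 5 of [3].

## 7. Conclusion

We have shown that Lagrangean duals with tree and matching subproblems can be solved by a number of small linear programs proportional to the number of bits of accuracy. For trees the programs have nearly linear size, because near-minimum directed cuts share the Helly and separator properties of subtrees. The results are theoretical, and no computational tests have been made.

Polynomial solvability alone does not guarantee small local formulations. A local formulation at a vertex describes the cone of feasible directions there, and Walter and Weltge [23] show that these cones can require exponential size for odd-cut polyhedra.

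Two questions seem worth pursuing. The first is whether the covers of Section 5 can be found in almost linear time, which would extend Theorem 5.3 to exponents between one and two. The second is whether the formulations for dense graphs can be written with nearly $n$ rows, apart from sign constraints. That would give faster algorithms when the multipliers are far fewer than the edges.

## References

1. GEOFFRION, A. M. Lagrangean relaxation for integer programming, *Math. Prog. Study*, 1974, **2**, 82–114.
2. HELD, M. AND KARP, R. M. The traveling-salesman problem and minimum spanning trees, *Op. Res.*, 1970, **18**, 1138–1162.
3. CHANDRU, V. AND TRICK, M. A. The search for optimal Lagrange multipliers, *J. Indian Inst. Sci.*, 1998, **78**, 131–151.
4. LEE, Y. T., SIDFORD, A. AND WONG, S. C.-W. A faster cutting plane method and its implications for combinatorial and convex optimization, *Proc. FOCS*, 2015.
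5. JIANG, H., LEE, Y. T., SONG, Z. AND WONG, S. C.-W. An improved cutting plane method for convex optimization, convex-concave games, and its applications, *Proc. STOC*, 2020.
6. WONG, R. T. A dual ascent approach for Steiner tree problems on a directed graph, *Math. Programming*, 1984, **28**, 271–287.
7. MARTIN, R. K. Using separation algorithms to generate mixed integer model reformulations, *Op. Res. Lett.*, 1991, **10**, 119–128.
8. *A near-cubic lower bound on the extension complexity of the spanning tree polytope*, Preprint, arXiv:2612.14834, 2026.
9. ROTHVOSS, T. The matching polytope has exponential extension complexity, *J. ACM*, 2017, **64**, Article 41.
10. COHEN, M. B., LEE, Y. T. AND SONG, Z. Solving linear programs in the current matrix multiplication time, *J. ACM*, 2021, **68**, Article 3.
11. BEN-AMEUR, W. AND NETO, J. Acceleration of cutting-plane and column generation algorithms: Applications to network design, *Networks*, 2007, **49**, 3–17.
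12. NAGAMOCHI, H., NISHIMURA, K. AND IBARAKI, T. Computing all small cuts in an undirected network, *SIAM J. Discrete Math.*, 1997, **10**, 469–481.
13. BENCZÚR, A. A. A representation of cuts within 6/5 times the edge connectivity with applications, *Proc. FOCS*, 1995.
14. GABOW, H. N. The minset-poset approach to representations of graph connectivity, *ACM Trans. Algorithms*, 2016, **12**, Article 24.
15. CEN, R., LI, J., NANONGKAI, D., PANIGRAHI, D., QUANRUD, K. AND SARANURAK, T. Minimum cuts in directed graphs via partial sparsification, *Proc. FOCS*, 2021.
16. VENTURA, P. AND EISENBRAND, F. A compact linear program for testing optimality of perfect matchings, *Op. Res. Lett.*, 2003, **31**, 429–434.
17. EDMONDS, J. Optimum branchings, *J. Res. Natn. Bur. Standards*, 1967, **71B**, 233–240.
18. GRÖTSCHEL, M., LOVÁSZ, L. AND SCHRIJVER, A. *Geometric algorithms and combinatorial optimization*, Springer-Verlag, 1988.
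19. AWERBUCH, B. AND PELEG, D. Sparse partitions, *Proc. FOCS*, 1990.
20. VAN DEN BRAND, J., CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., SACHDEVA, S. AND SIDFORD, A. A deterministic almost-linear time algorithm for minimum-cost flow, *Proc. FOCS*, 2023.
21. EDMONDS, J. Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Natn. Bur. Standards*, 1965, **69B**, 125–130.
22. TUTTE, W. T. A short proof of the factor theorem for finite graphs, *Can. J. Math.*, 1954, **6**, 347–352.
23. WALTER, M. AND WELTGE, S. Extended formulations for radial cones, *Op. Res. Lett.*, 2019, **47**, 458–463.
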